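# The Exact Recovery Threshold of K-Best Transformation Synchronization

Claude

*Autonomous unpublished manuscript*

## A. Proofs for Exact Recovery of the K-best Solution up to the Threshold

This paper determines when the poses of a symmetric object, together with its unknown symmetry group $H$, can be recovered exactly in the random model of Sun, Zhuo, Mohan and Huang [15]. Their Theorem A.1 needs edge probability $p_e=n^{\frac1{D-\epsilon}-1}$ and inlier probability $p_g>0.75^{1/D}$, for a constant $D>3$. The degree must therefore be polynomial in $n$, and $p_g$ must exceed $0.9$ and approach $1$ as the graph gets sparser. We replace these conditions by

$$p_g>\frac{\ell}{2\ell-1}\qquad\text{and}\qquad np_e\left(\sqrt{p_g}-\sqrt{1-p_g}\right)^2>\log n,$$

each with an arbitrarily small constant slack. Here $\ell$ is the smallest index in which $H$ meets another subgroup of the same order.

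The result holds for every transformation group and for arbitrary outlier values. The order of $H$ may be unknown and polynomially large, and for bounded order the algorithm runs in almost linear time (Theorems A.1 and A.2). Section B shows that neither condition can be weakened. Section C evaluates the threshold for rigid motions and discusses earlier work.

### A.1. Sharp Randomized Recovery Conditions

We first state the model. Let $\Gamma$ be a group, such as $SE(3)$, and let $H$ be an unknown subgroup of finite order $K$. The objects $1,\dots,n$ have unknown poses $g_i\in\Gamma$. The $K$ correct transformations from $i$ to $j$ form the set $M^\star_{ij}=g_jHg_i^{-1}$. Write $p=p_g$. The input is generated as follows.

- Each pair $i<j$ is an edge independently with probability $p_e$.
- Each edge is independently *good* with probability $p$. It then carries $T_{ij}=g_jh_{ij}g_i^{-1}$, where the $h_{ij}$ are independent and uniform in $H$.
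- Every other edge is *bad* and carries some $T_{ij}\notin M^\star_{ij}$.

The incorrect values are unspecified in the supplement of [15]. We let an adversary choose them after seeing the ground truth and all the random choices above. We set $T_{ji}=T_{ij}^{-1}$ and $h_{ji}=h_{ij}^{-1}$.

A *solution of order $k$* is a family $M_{ij}=x_jH'x_i^{-1}$, where $H'$ is a subgroup of order $k$. It is stored as $(H',x_1,\dots,x_n)$. It *satisfies* an edge if $T_{ij}\in M_{ij}$, and $\mathrm{score}(M)$ is the fraction of edges it satisfies. *Exact recovery* means returning $M^\star$, or equivalently the $K$ transformations $M^\star_{1i}$ for every object $i$. Define

$$\ell=\min\{[H:H\cap H']:\ H'\le\Gamma,\ |H'|=K,\ H'\ne H\},\qquad p_c(H)=\frac1{2-1/\ell},\tag{1}$$

with $\ell=\infty$ if no such $H'$ exists. Thus $\frac12\le p_c(H)\le\frac23$.

Like [15], we use an exploration stage and a final stage. At logarithmic degree, almost every path between distant objects contains a bad edge when $p<1$ is fixed, so propagation need not preserve a correct majority. Our exploration stage instead collects a large set of candidate poses, extracts a constant fraction of consistent ones, and reads off $H$ from them. The final stage turns this fraction into the exact solution. The two stages form one randomized *trial*. We repeat the trial and keep the solution of highest score.

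We use the following notation. Put $\Lambda=(\sqrt p-\sqrt{1-p})^2$. Throughout Section A we fix constants $0<\varepsilon\le\frac14$ and $\kappa>0$, take $n$ large, and assume

$$p\ge\tfrac12+\varepsilon,\qquad np_e\Lambda\ge(1+\varepsilon)\log n,\qquad K\le n^\kappa.\tag{2}$$

All other parameters may vary with $n$. The positive constants $\alpha,\gamma,\tau,c_1,c_2,c_3$ depend only on $\varepsilon$. Let $m$ be the number of edges and $m(C)$ the number inside a set $C$ of objects. Set

$$d=2m/n,\qquad N=nK,\qquad \zeta=(\log\log n)^{-1/5}.$$

The adjacency matrices of all, good and bad edges are $G,G_g,G_b$, and $J$ is an all-ones matrix. Running times count real arithmetic operations, random draws, and products, inverses and comparisons of group elements, whose encodings are totally ordered.

The *lift* is the graph on the *points* $[n]\times\Gamma$ that joins $(i,x)$ to $(j,T_{ij}x)$ for every edge $(i,j)$. The *sheets* $\{(i,g_ihz):i\in[n],h\in H\}$, for $z\in\Gamma$, partition the points into sets of size $N$. Good edges stay inside sheets. Let $A=A_g+A_b$ be the adjacency operator of the lift divided by $d$, split into its good and bad parts. Let $P$ be the orthogonal projection with $P_{uv}=1/N$ if $u,v$ share a sheet and $P_{uv}=0$ otherwise.

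**Lemma A.1. (Typical inputs)** *With probability $1-o(1)$, the following hold for every choice of the bad values.*

1. *All degrees are at most $5d$. The matrices $G/d-J/n$, $G_g/d-pJ/n$ and $G_b/d-(1-p)J/n$ have norm at most $\zeta$.*
2. *$\|A_g-pP\|\le\zeta$, $\|A_b\|\le1-p+\zeta$ and $\|A\|\le1+\zeta$.*
3. *Every object has at least $\gamma d$ more good edges than bad edges.*

*Proof.* Put $\bar d=np_e\ge\log n$. With high probability $d/\bar d=1+O(n^{-1/2})$.

1\. By the Chernoff bound, all degrees are at most $\Delta=4\bar d$ with high probability. By [10, Theorem 5.2], if edges are independent with probabilities at most $\bar d/n$ and $\bar d\ge\log n$, then the adjacency matrix is within $O(\sqrt{\bar d})$ of its mean in operator norm with probability at least $1-1/n$. The three norms are therefore $O(\bar d^{-1/2})=o(\zeta)$.

2\. Let $f_i$ be the restriction of a vector $f$ to the points over object $i$. Each edge lifts to a matching, so $|\langle f,A_bf\rangle|\le d^{-1}\sum_{i,j}(G_b)_{ij}\|f_i\|\|f_j\|$. Hence $\|A_b\|\le\|G_b\|/d$, and likewise $\|A\|\le\|G\|/d$.

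In the coordinates $(i,h)$, the operator $dA_g$ is the same matrix on every sheet, namely $G_g\otimes(J/K)+Z+Z^T$. For a good edge $i<j$, the block $Z_{ji}$ is the permutation matrix of $h\mapsto h_{ij}h$ minus $J/K$. All other blocks vanish.

Condition on the good graph. The blocks are then independent, centered and of norm at most $1$. The block columns $Z_i$ are independent and satisfy $\|Z_iZ_i^T\|\le\Delta$. Moreover, $\sum_i\mathbb E Z_iZ_i^T$ is block diagonal with norm at most $\Delta$. For independent positive semidefinite $N\times N$ matrices obeying these two bounds, the matrix Chernoff inequality [16, Theorem 1.1] gives

$$\Pr\Big[\Big\|\sum_iZ_iZ_i^T\Big\|\ge s\Delta\Big]\le N(e/s)^s\qquad(s\ge e).$$

For $s=\bar d/\sqrt{\log\bar d}$ the right side is $o(1)$, since $N\le n^{\kappa+1}$. So $\|Z\|/d=O((\log\bar d)^{-1/4})=o(\zeta)$. Together with the $o(\zeta)$ estimate for $G_g$, this bounds $\|A_g-pP\|$.

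3\. Let $\theta_0=\log(8/\varepsilon)$, $\theta=\min\{\frac12\log\frac p{1-p},\theta_0\}$ and $\gamma=\varepsilon^3/(4\theta_0)$. The quantity $1-pe^{-\theta}-(1-p)e^\theta$ equals $\Lambda$ if $\theta<\theta_0$, and is at least $1-2e^{-\theta_0}$ otherwise. In both cases it is at least $(1-\varepsilon/4)\Lambda$. Also $\Lambda\ge2\varepsilon^2$. By the exponential Markov inequality, the good degree of a given object exceeds its bad degree by at most $2\gamma\bar d$ with probability at most

$$\exp\big(2\gamma\theta_0\bar d-(n-1)p_e(1-\varepsilon/4)\Lambda\big)\le\exp\big(1-(1-\varepsilon/2)\bar d\Lambda\big)=o(1/n).$$

A union bound completes the proof. □

We will use three consequences of this lemma.

- **Sheet Domination**: $A\preceq P+\frac{1-\varepsilon}2I$.
- **Mixing**: If $Y$ has density $\rho$ in a sheet $S$, then $\|A_g1_Y-p\rho1_S\|^2\le\zeta^2N$. So all but $\zeta^2N/\delta^2$ points of $S$ have $(p\rho\pm\delta)d$ good edges into $Y$. For a set of objects the same holds with $n$ in place of $N$, and it also holds for bad edges with $1-p$ in place of $p$.
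- **Edge Count**: $m(C)/m=|C|^2/n^2\pm\zeta|C|/n$ for every set $C$ of objects.

**Lemma A.2. (Uniform equidistribution)** *With probability $1-o(1)$, uniformly over all $C\subseteq[n]$, all subgroups $L\le H$ and all $y\in H^C$, the number of good edges inside $C$ with $y_j^{-1}h_{ij}y_i\in L$ is*

$$\frac{p\,m(C)}{[H:L]}+o(m).$$

*Proof.* Fix $0<\eta<1$, and put $q=[H:L]$ and $\bar m=\binom n2p_e$. The count is binomial with mean $\binom{|C|}2p_ep/q\le\bar m/q$. By Edge Count, this mean is $p\,m(C)/q+o(m)$.

A deviation of $\eta\bar m$ has probability at most $2e^{-\eta^2\bar m/3}$. If $q\ge(e/\eta)^2$, only an upward deviation is possible, and its probability is at most $(e/(\eta q))^{\eta\bar m}\le q^{-\eta\bar m/2}$. So for every $q$ the probability is at most $2(q+1)^{-c\bar m}$, with $c=c(\eta)>0$.

Given $L$, the count depends only on $C$ and the cosets $y_iL$, for which there are at most $(q+1)^n$ choices. Each subgroup has at most $\log_2K$ generators, so there are $e^{O(\log^2n)}$ subgroups. Since $\bar m/n\to\infty$, the union bound tends to zero. Finally, let $\eta$ tend to zero slowly. □

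From now on we fix an input satisfying both lemmas. Probabilities refer to the algorithm's own randomness.

The algorithm uses polynomial filters. For constants $a<b$ in $[-4,4]$ and $k_0=\lceil\log^2n\rceil$, let

$$f_{a,b}(\lambda)=\Pr\big[\mathrm{Bin}(k_0,(\lambda+4)/8)\ge k_0(a+b+8)/16\big].$$

This polynomial has degree at most $k_0$ and maps $[-4,4]$ into $[0,1]$. By Hoeffding's inequality, it is $n^{-\omega(1)}$ on $[-4,a]$ and at least $\frac12$ on $[b,4]$.

**Exploration stage.** For now the order $K$ is given. This stage has four steps.

*Step 1.* Let $t=\lceil\log(8N)/\log(1/(2\zeta))\rceil$, which is $o(\log n)$. Choose an object $i_0$ uniformly. Run $\lceil10^tN\log^2n\rceil$ independent simple random walks of length $t$ in the lift, starting from $(i_0,\mathrm{id})$. Let $U$ be the set of endpoints.

*Step 2.* While some point of $U$ has fewer than $d/2$ neighbors in $U$, delete it. Call the remaining set $W_0$, and abort the trial if it is empty. Let $W$ consist of all points of the lift with at least $\varepsilon d/16$ neighbors in $W_0$.

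*Step 3.* Let $A_W$ be the principal submatrix of $A$ on $W$, and let $F=f_{1/2,(1+\varepsilon)/2}(A_W)$. Choose $u\in W$ uniformly and compute row $u$ of $F$. For each object $j$, choose $x_j=x$ with probability proportional to $F_{u,(j,x)}^2$. If there is no positive weight, set $x_j=\mathrm{id}$.

*Step 4.* Start from $\hat H=\{\mathrm{id}\}$. While $|\hat H|<K$, and at most $\lfloor\log_2K\rfloor$ times, draw a uniform edge $(i,j)$ and adjoin the generator $x_j^{-1}T_{ij}x_i$ to $\hat H$. Abort as soon as the enumeration of $\hat H$ exceeds $K$ elements, or if its final order is not $K$.

Call a sheet $S$ *covered* if $|S\setminus W|\le\zeta N$.

**Lemma A.3. (Covered sheets)** *With probability $1-o(1)$, the set $W$ is nonempty and at least $c_1|W|/N$ sheets are covered.*

*Proof.* By Lemma A.1, $G_g/d$ has a unit eigenvector $\psi$ with eigenvalue $\lambda\ge p-\zeta>\frac12$. Its component orthogonal to the constants has norm at most $\zeta/\lambda\le2\zeta$. After a choice of sign, $\psi_i\ge1/(2\sqrt n)$ for all but $O(\zeta^2n)$ objects. Call the objects satisfying this inequality regular. With probability $1-o(1)$, the object $i_0$ is regular.

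Let $S$ be the sheet of $u_0=(i_0,\mathrm{id})$. On $S$, the function $(i,x)\mapsto\psi_i/\sqrt K$ is a unit eigenvector of $A_g$ with eigenvalue $\lambda$. By Weyl's inequality, all other eigenvalues on $S$ have modulus at most $\zeta$. For $v\in S$ over a regular object, this gives

$$(A_g^t)_{u_0v}\ge\frac{2^{-t}}{4N}-\zeta^t\ge\frac{2^{-t}}{8N}.$$

Degrees are at most $5d$, so each walk ends at $v$ with probability at least $10^{-t}/(8N)$. By a union bound, $U$ contains all such $v$ with probability $1-o(1)$. Assume it does, so that initially $|S\setminus U|=o(N)$.

Suppose that at some moment of Step 2 the set $Y=U\cap S$ has exactly $\lceil(1-\varepsilon/2)N\rceil$ points. At least $\varepsilon N/3$ points of $S$ have then been deleted, and each has fewer than $d/2$ neighbors in $Y$. This contradicts Mixing, because $p(1-\varepsilon/2)\ge(1+\varepsilon)/2$. Hence $W_0\ne\emptyset$, and clearly $W\supseteq W_0$.

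For every sheet $S$, put $\rho_S=|W_0\cap S|/N$. We have $\langle1_{W_0},A1_{W_0}\rangle\ge|W_0|/2$, so Sheet Domination gives

$$\sum_S\rho_S^2\ge\frac\varepsilon2\sum_S\rho_S.$$

Sheets with $\rho_S<\varepsilon/4$ contribute at most half of the right side. Thus at least $\varepsilon|W_0|/(4N)$ sheets have $\rho_S\ge\varepsilon/4$. For these $p\rho_S\ge\varepsilon/8$, so they are covered by Mixing. Counting edges at $W_0$ gives $|W|\le80|W_0|/\varepsilon$, and we may take $c_1=\varepsilon^2/320$. □

**Lemma A.4. (Selecting one sheet)** *Given the conclusion of Lemma A.3, with probability at least $\alpha$ at least $\alpha n$ of the points $(j,x_j)$ lie in one sheet.*

*Proof.* Let $\Pi$, of rank $r$, project onto the eigenvectors of $A_W$ with eigenvalue at least $\frac12$. Sheet Domination gives

$$\frac r2\le\operatorname{tr}(\Pi A_W)\le\frac{|W|}N+\frac{1-\varepsilon}2r.$$

Hence $r\le2|W|/(\varepsilon N)$, and $\|F\|_{\rm Fr}^2\le r+|W|n^{-\omega(1)}\le3|W|/(\varepsilon N)$.

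For a covered sheet $S$, put $s=1_{S\cap W}/\sqrt N$. Then $\|s\|\le1$ and $\langle s,A_Ws\rangle\ge\langle s,A_gs\rangle\ge p-o(1)$. Since $\|A_W\|\le2$, the component of $s$ on eigenvalues at least $(1+\varepsilon)/2$ has squared norm at least $\varepsilon/5$. So $\langle s,Fs\rangle\ge\varepsilon/10$. The corresponding quantity for any other sheet is nonnegative, because $F\succeq0$. Summing over sheets,

$$\sum_{u,v\in W\text{ in the same sheet}}F_{uv}\ge\frac{c_1\varepsilon}{10}|W|.\tag{3}$$

Let $\nu_{uj}=\sum_xF_{u,(j,x)}^2$, and let $\sigma_{uj}$ be the part of this sum coming from the sheet of $u$. A sheet has $K$ points over each object. With the convention $0/0=0$, Cauchy–Schwarz bounds the left side of (3) by

$$\sum_{u,j}\sqrt{K\sigma_{uj}}\le\sqrt K\,\|F\|_{\rm Fr}\Big(\sum_{u,j}\frac{\sigma_{uj}}{\nu_{uj}}\Big)^{1/2}.$$

The expected fraction of the points $(j,x_j)$ in the sheet of $u$ is therefore at least

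$$\frac1{n|W|}\sum_{u,j}\frac{\sigma_{uj}}{\nu_{uj}}\ge\frac{c_1^2\varepsilon^3}{300}=:2\alpha.$$

A variable in $[0,1]$ with mean at least $2\alpha$ is at least $\alpha$ with probability at least $\alpha$. □

Assume this event occurs. Replacing $g_i,H,h_{ij}$ by $g_iz,z^{-1}Hz,z^{-1}h_{ij}z$ preserves $M^\star$ and the conclusions of Lemmas A.1 and A.2. We may therefore assume that $x_j=g_jy_j$ with $y_j\in H$, for all $j$ in a set $C_0$ of size at least $\alpha n$.

**Lemma A.5. (Recovering the symmetry group)** *Step 4 returns $\hat H=H$ with probability at least $K^{-c_2}$.*

*Proof.* A good edge inside $C_0$ yields the generator $y_j^{-1}h_{ij}y_i\in H$. Suppose the current group is a proper subgroup $L$ of $H$. By Lemma A.2, applied to $H$ and to $L$, the number of edges yielding an element of $H\setminus L$ is at least

$$p\,m(C_0)\Big(1-\frac1{[H:L]}\Big)-o(m)\ge\frac{\alpha^2m}5.$$

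Each such element at least doubles the order. At most $\lfloor\log_2K\rfloor$ consecutive successes are needed, so we may take $c_2=\log_2(5/\alpha^2)$. □

**Final stage.** The remaining two steps work with left cosets of $\hat H$. Put $\tau=\varepsilon\sqrt\gamma/20$.

*Step 5.* Each neighbor $i$ of an object $j$ casts a vote at $j$ for the coset $T_{ij}x_i\hat H$. Let $Q$ be the set of pairs $(j,X)$ with at least $\alpha d/4$ votes. Let $B$ be the matrix on $Q$ whose $((i,X),(j,X'))$ entry is $1/d$ if $(i,j)$ is an edge and $X'=T_{ij}X$, and $0$ otherwise. Draw a standard Gaussian vector $\xi\in\mathbb R^Q$ and compute

$$\boldsymbol v=\sqrt n\,f_{\tau^2,4\tau^2}(B^2)\,\xi.$$

Let $X_j$ maximize $\boldsymbol v(j,\cdot)$. If $j$ has no pair in $Q$, set $X_j=\hat H$.

*Step 6.* For $\lceil\log_2n\rceil$ rounds, simultaneously replace every $X_j$ by a most frequent coset among the $T_{ij}X_i$, where $i$ ranges over the neighbors of $j$. Return the solution given by $\hat H$ and representatives of the $X_j$.

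**Lemma A.6. (Almost exact recovery)** *Suppose $\hat H=H$. With probability at least $c_3$, Step 5 gives $X_j=g_jH$ for all but $\gamma n/4$ objects.*

*Proof.* We first bound the number of large eigenvalues of $B$. Bounds of this kind are due to Anderson, Hopkins, Rajaraman and Steurer [2], following [4], and we prove the form we need.

Each edge contributes a partial matching to $B$, so $\|B\|\le\|G\|/d\le2$ as in Lemma A.1. Each object has at most $R=20/\alpha$ pairs in $Q$. Let $\bar B$ be the matrix on $Q$ with entries $G_{ij}/d$. Then $0\le B\le\bar B$ entrywise, $\|\bar B\|\le2R$ and $\|\bar B-J/n\|\le R\zeta$.

Let $\Pi$ be the spectral projection of $B$ for either $[\tau,\infty)$ or $(-\infty,-\tau]$, and suppose its rank $r$ is positive. Put

$$a_u=\sqrt{\Pi_{uu}+r/|Q|},\qquad Y_{uv}=\frac{\Pi_{uv}^2}{a_ua_v}.$$

Then $\|a\|^2=2r$. The matrix $Y$ is positive semidefinite by the Schur product theorem. Its trace is at most $r$, and its entries sum to at most $|Q|\le Rn$. By Cauchy–Schwarz,

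$$\tau^2r^2\le\Big(\sum_{u,v}\bar B_{uv}|\Pi_{uv}|\Big)^2\le(a^T\bar Ba)\operatorname{tr}(\bar BY)\le4Rr\,(R+R\zeta r).$$

Thus $r\le8R^2/\tau^2$. The span $V$ of the eigenvectors of $B$ with $|\lambda|\ge\tau$ therefore has bounded dimension.

Next, let $s$ be the indicator of the correct pairs $(j,g_jH)$ in $Q$, and let $s'$ be its component on eigenvalues with $|\lambda|\ge2\tau$. Then $\|Bs-Bs'\|\le2\tau\sqrt n$. The filter is at least $\frac12$ on these eigenvectors. Hence there is $\xi^*\in V$ with $\|\xi^*\|\le4$ and $\sqrt n\,f_{\tau^2,4\tau^2}(B^2)\xi^*=Bs'$.

As $\dim V$ is bounded, the component of $\xi$ in $V$ lies within $\tau$ of $\xi^*$ with probability at least a constant $2c_3$. Independently, its other component has squared norm at most $2Rn$ with probability at least $\frac12$. The filter reduces that component's contribution to $o(1)$. So with probability at least $c_3$,

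$$\|\boldsymbol v-Bs\|\le4\tau\sqrt n.\tag{4}$$

Finally, good edges from $C_0$ vote correctly. By Mixing, $Q$ contains the correct pair of all but $o(n)$ objects. Good edges join correct pairs to correct pairs, and only bad edges can join a correct pair to an incorrect one. A second use of Mixing shows that, for all but $o(n)$ objects, $Bs$ is at least $p-\varepsilon/2$ at the correct pair and at most $1-p+\varepsilon/2$ at every other pair.

This gap is at least $\varepsilon$, so a wrong choice at such an object contributes at least $\varepsilon^2/2$ to $\|\boldsymbol v-Bs\|^2$. By (4), there are at most $32\tau^2n/\varepsilon^2+o(n)\le\gamma n/4$ wrong choices. □

**Lemma A.7. (Error correction)** *Given the conclusion of Lemma A.6, Step 6 returns $M^\star$.*

*Proof.* Let $D$ be the current set of wrong objects, with $|D|\le\gamma n/4$. By Lemma A.1(3), an object with fewer than $\gamma d/2$ neighbors in $D$ receives a strict majority of correct votes. Every other object contributes at least $\gamma^2/16$ to the left side of

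$$\big\|G1_D/d-(|D|/n)\mathbf 1\big\|^2\le\zeta^2|D|.$$

So the next round leaves at most $16\zeta^2|D|/\gamma^2\le|D|/2$ wrong objects. After $\lceil\log_2n\rceil$ rounds none remain. □

So far we have used only (2). The threshold $p_c(H)$ enters when we must recognize a successful trial. For two solutions, let $w(M,M')$ be the average of $|M_{ij}\cap M'_{ij}|$ over the edges.

**Lemma A.8. (Comparing solutions)**

1. *Uniformly over solutions $M$ of any finite order, the fraction of edges that are good and satisfied by $M$ is $p\,w(M,M^\star)/K+o(1)$.*
2. *If $p\ge p_c(H)+\varepsilon$, then $M^\star$ is the unique solution of highest score among those of order $K$.*

*Proof.* 1. Write $M_{ij}=x_jH'x_i^{-1}$ and $z_i=g_i^{-1}x_i$. Partition the objects into classes according to the double coset $Hz_iH'$. We have

$$g_j^{-1}(M_{ij}\cap M^\star_{ij})g_i=z_jH'z_i^{-1}\cap H,$$

which is empty when $i$ and $j$ lie in different classes. For a class $C$, choose $z\in\Gamma$ and $y_i\in H$ with $z_i\in y_izH'$ for all $i\in C$. Put $L_C=H\cap zH'z^{-1}$. For $i,j\in C$, the displayed set is $y_jL_Cy_i^{-1}$. In particular, $w(M,M^\star)=\sum_C|L_C|\,m(C)/m$.

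Fix $\eta>0$ and apply Lemma A.2 to the at most $1/\eta$ classes of size at least $\eta n$. By Edge Count, the remaining classes together contain at most $(\eta+\zeta)m$ edges. Since $\eta$ is arbitrary, the claim follows.

2\. Let $M\ne M^\star$ have order $K$. Call a class *full* if $L_C=H$. Inside a full class, $M$ and $M^\star$ agree. For any other class, $zH'z^{-1}$ is a subgroup of order $K$ different from $H$, so $[H:L_C]\ge\ell$.

Let $\varphi m$ be the number of edges that do not lie inside a full class. Summing Lemma A.2 over classes as above shows that $p\varphi m+o(m)$ of these edges are good, and that $M$ satisfies at most $p\varphi m/\ell+o(m)$ of the good ones. Even if $M$ satisfies all the bad ones,

$$\mathrm{score}(M^\star)-\mathrm{score}(M)\ge\varphi\big(p(2-1/\ell)-1\big)-o(1)\ge\varphi\varepsilon-o(1).$$

If no full class has more than $(1-\gamma/4)n$ objects, Edge Count gives $\varphi\ge\gamma/4-\zeta$, and the difference is positive.

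Otherwise, let $D$ be the complement of such a class. Then $|D|<\gamma n/4$, and $D\ne\emptyset$ because $M\ne M^\star$. The solution $M$ violates every good edge leaving $D$, and it can gain only on bad edges meeting $D$. By Lemma A.1(3) and Edge Count, its net loss in satisfied edges is at least

$$\gamma d|D|-2m(D)\ge(\gamma-\gamma/4-\zeta)\,d|D|>0.\qquad\square$$

These lemmas give our main result.

**Theorem A.1.** *Fix $0<\varepsilon\le\frac14$ and $\kappa>0$. Let $\Gamma$ be any group and $H$ an unknown subgroup of order $K\le n^\kappa$. Suppose that*

$$p_g\ge p_c(H)+\varepsilon\qquad\text{and}\qquad np_e\left(\sqrt{p_g}-\sqrt{1-p_g}\right)^2\ge(1+\varepsilon)\log n.$$

*There is a randomized algorithm, given the input, $\varepsilon$ and $K$, with the following guarantee against every adversary. With probability $1-o(1)$, it recovers all $K$ ground-truth transformations of every object in time $m^{1+o(1)}K^{O_\varepsilon(1)}$.*

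*Proof.* Run $\lceil K^{c_2}\log n\rceil$ independent trials and return a solution of highest score. By Lemmas A.3–A.7, each trial returns $M^\star$ with probability at least $\alpha c_3K^{-c_2}/2$. So some trial does with probability $1-o(1)$. Every completed trial returns a solution of order $K$, so $M^\star$ is selected by Lemma A.8.

The sets $U$, $W$ and $Q$ have at most $Nn^{o(1)}$ elements, each with at most $5d$ neighbors. Applying a filter to one vector takes polylogarithmically many sparse matrix–vector products. Step 4 takes $Kn^{o(1)}$ operations, and naming a coset by its least element takes $O(K)$. One trial therefore costs $mKn^{o(1)}$. □

### A.2. Exact Recovery When $K$ Is Unknown

The threshold does not change when $K$ is unknown. Scores alone no longer suffice, because enlarging the subgroup never lowers the score. We also test whether the measurements are spread evenly over each candidate.

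**Theorem A.2.** *Under the conditions of Theorem A.1, suppose the algorithm is given only the input, $\varepsilon$ and a bound $\bar K$ with $K\le\bar K\le n^\kappa$. With probability $1-o(1)$, it can recover both $K$ and $M^\star$ in time $m^{1+o(1)}\bar K^{O_\varepsilon(1)}$.*

*Proof.* Run the algorithm above for each order $k\le\bar K$. Its time bound does not require $k$ to be correct. This yields at most one candidate of each order, and with probability $1-o(1)$ one of them is $M^\star$.

Let $b(M,M')$ be the fraction of edges satisfied by both $M$ and $M'$, and put $\delta=\varepsilon^2/10$. A candidate $M$ of order $k$ *passes against* $M'$ if

$$\mathrm{score}(M)\ge\frac{1+\varepsilon}2\qquad\text{and}\qquad\Big|b(M,M')-\mathrm{score}(M)\frac{w(M,M')}k\Big|\le\delta.$$

We return a candidate that passes against all others. The tests take $m^{1+o(1)}\bar K^3$ operations.

The edges satisfied by $M^\star$ are exactly the good ones. So $M^\star$ passes against every solution, by Lemma A.8(1). It remains to show that two candidates of orders $k_1<k_2$ cannot pass against each other.

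Suppose they do, and let $s_1,s_2$ be their scores. A nonempty intersection $M_{ij}\cap M'_{ij}$ is a coset of the group $M_{ii}\cap M'_{ii}$. Its size divides both $k_1$ and $k_2$, so $w\le k_2-k_1$. Moreover $b\ge s_1+s_2-1\ge\varepsilon$, which gives $w/k_2\ge\varepsilon-\delta\ge\varepsilon/2$. Dividing the inequality $s_2w/k_2\ge s_1w/k_1-2\delta$ by $w/k_2$, we obtain

$$s_2\ge\frac{s_1k_2}{k_1}-\frac{4\delta}\varepsilon\ge s_1+\frac{s_1w}{k_1}-\frac{4\delta}\varepsilon\ge s_1+b-\frac\varepsilon2.$$

Then $1\ge s_1+s_2-b\ge2s_1-\varepsilon/2>1$, a contradiction. □

## B. Proof That Both Conditions Are Necessary

The two conditions correspond to two obstructions. At or below $p_c(H)$, the outliers can imitate a second ground truth. Below the degree threshold, they can tie the vote at individual objects. The second argument adapts the one for binary synchronization [1, 7]. Neither construction needs an adaptive adversary.

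**Theorem B.1.** *Assume $[\Gamma:H]\ge3$. The following hold regardless of running time, even when $K$, $p_e$ and $p_g$ are known.*

1. *If $p_g\le p_c(H)$, then for every $n\ge2$ and every $p_e$ there are two distinct ground truths of order $K$, one with group $H$, that produce the same input distribution under suitable outlier rules. Every algorithm fails on one of them with probability at least $\frac12$.*
2. *Suppose $p_g>\frac12$ and $\varepsilon>0$ are fixed and $np_e\Lambda\le(1-\varepsilon)\log n$. There are a distribution of poses and an outlier rule under which every algorithm, even one that knows $H$, succeeds with probability $o(1)$.*

*Proof.* 1. First let $\frac12<p\le p_c(H)$. Then $\ell<\infty$, and we take $H'$ attaining the minimum in (1). Let all poses be the identity. Draw each measurement $T_{ij}$, $i<j$, independently, giving mass $p/K$ to every element of $H\cup H'$. This uses total mass $p(2-1/\ell)\le1$. Put the remaining mass on an element outside $H\cup H'$.

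A measurement lies in $H$ with probability exactly $p$, and is then uniform on $H$. The same is true of $H'$. So this input follows the model for both groups.

Now let $p\le\frac12$. Choose $a\notin H$ and $b\notin H\cup aH$. Both ground truths use $H$ and $g_1=\dots=g_{n-1}=\mathrm{id}$, while $g_n$ is $\mathrm{id}$ in one and $a$ in the other. On edges $(i,n)$, give mass $p/K$ to each element of $H\cup aH$. On other edges, give mass $p/K$ to each element of $H$. Put all remaining mass on $b$. This input follows the model for both ground truths.

2\. Here $\bar d=np_e=O(\log n)$. Choose $a\notin H$ and a set $V_0$ of $\lfloor n/\log^2n\rfloor$ objects not containing object $1$. Set $g_v=a^{\sigma_v}$ for $v\in V_0$, where the $\sigma_v$ are independent fair bits, and set all other poses to the identity. Exact recovery determines every bit, since $M^\star_{1v}=a^{\sigma_v}H$.

On a bad edge from $u\notin V_0$ to $v\in V_0$, draw $T_{uv}$ uniformly from $a^{1-\sigma_v}H$. On any other bad edge $i<j$, put $T_{ij}=g_jag_i^{-1}$.

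Reveal the bits of all objects of $V_0$ that have a neighbor in $V_0$. Their expected fraction is $O(1/\log n)$, so with high probability at least half of the bits stay hidden. Given the graph inside $V_0$, the hidden bits form independent testing problems. The optimal rule for each is a majority vote between $H$ and $aH$. It errs with probability at least $\pi/2$, where $\pi$ is the probability of a tie.

Put $n'=n-|V_0|$, $x=\bar d\sqrt{p(1-p)}$ and $k=\lfloor x\rfloor$. Considering exactly $k$ good and $k$ bad edges,

$$\pi\ge\frac{n'!}{k!\,k!\,(n'-2k)!}\Big(\frac xn\Big)^{2k}(1-p_e)^{n'-2k}=(1+o(1))\,e^{-\bar d}\Big(\frac{x^k}{k!}\Big)^2.$$

Stirling's formula gives $x^k/k!=\Omega(e^x/\sqrt{x+1})$, and $\bar d-2x=\bar d\Lambda$. Hence $\pi\ge n^{-1+\varepsilon-o(1)}$. The success probability is at most $(1-\pi/2)^{|V_0|/2}+o(1)=o(1)$. □

Part 1 says that $p_c(H)$ is exactly the point at which $H$ can be confused with another group. The same proofs give a minimax statement. Suppose $H$ is promised to lie in a conjugation-invariant family of subgroups of order $K$, with a membership test, and restrict $H'$ in (1) to that family. Theorem A.1 remains valid if we discard trials with $\hat H$ outside the family, because Lemma A.8 uses $\ell$ only for conjugates of the candidate's group. Theorem B.1 then uses only groups in the family. So the largest $p_c$ in the family is the inlier threshold for uniform recovery over it.

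## C. Quantitative Comparisons

Table 1 evaluates the threshold for $\Gamma=SE(3)$. Every finite subgroup fixes a point, so the table is exhaustive.

| Symmetry group $H$ | $\ell$ | $p_c(H)$ |
|---|---|---|
| Trivial | $\infty$ | $1/2$ |
| Cyclic of odd order $K\ge3$ | $K$ | $K/(2K-1)$ |
| Cyclic of even order, or dihedral | $2$ | $2/3$ |
| Tetrahedral | $3$ | $3/5$ |
| Octahedral | $3$ | $3/5$ |
| Icosahedral | $5$ | $5/9$ |

Table 1: Inlier thresholds for rigid motions. In every row, Theorem A.1 of [15] requires $p_g>0.9$ and polynomial degree. Logarithmic degree suffices here.

The values of $\ell$ are obtained as follows.

- A nontrivial group of odd order is cyclic, and is determined by its order and its axis. Distinct groups of the same odd order therefore meet trivially.
- For even $K\ge4$, cyclic and dihedral groups of order $K$ with a common main axis meet in index $2$. For $K=2$, take two different half-turns.
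- The tetrahedral group has no subgroup of index $2$. Its Klein four-subgroup lies in a dihedral group of order $12$.
- The only index-$2$ subgroup of the octahedral group is tetrahedral. Its normalizer is that octahedral group, so no other group of order $24$ contains it. A dihedral subgroup of order $8$ lies in a dihedral group of order $24$.
- The icosahedral group is its own normalizer and has no proper subgroup of index below $5$. Take a tetrahedral subgroup and a quarter-turn normalizing it. Conjugating by the quarter-turn gives a second icosahedral group containing that subgroup.

The closest earlier result is [15], which supplies the model and the division into two stages. Joint estimation of maps and symmetries is also studied in [14], and synchronization from several measurements per edge in [13]. Brysiewicz and Kim [5] recover a permutation group from corrupted samples of its elements, with no unknown poses. To our knowledge, no earlier work identifies the threshold $p_c(H)$ or recovers an unknown symmetry group at logarithmic degree.

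For $K=1$ and $\Gamma=\mathbb Z_2$, the degree condition is the known threshold of [1, 7]. For general compact groups with $K=1$, the guarantees of CEMP [11] and LongSync [12] use cycles of fixed length, and so need polynomial degree on random graphs. Huroyan and Lerman [8] treat sparse permutation synchronization with random corruption. Uniformly random outliers permit $p_g<\frac12$, as in [12], whereas our thresholds concern worst-case outlier values.

Several tools come from elsewhere. Sharper norm bounds for random lifts appear in [3]. Step 4 is random sample consensus [6], applied to generators. Step 5 is a randomized form of subspace enumeration [9], using a rank bound of the type in [2, 4]. Step 6 is the usual majority refinement.

Our algorithm differs from the propagation-and-clustering procedure of [15], and we make no new claim about that procedure. We assume that good measurements are exact, and we have not optimized the constants for practical use.

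## References

[1] E. Abbe, A. S. Bandeira, A. Bracher, and A. Singer. Decoding binary node labels from censored edge measurements: Phase transition and efficient recovery. *IEEE Transactions on Network Science and Engineering*, 1(1):10–22, 2014.

[2] P. Anderson, S. B. Hopkins, A. Rajaraman, and D. Steurer. Faster MAX-CUT on bounded threshold rank graphs. arXiv:2511.11499, 2025.

[3] A. S. Bandeira and Y. Ding. The spectral norm of random lifts of matrices. *Electronic Communications in Probability*, 26, 2021.

[4] B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In *FOCS*, 2011.

[5] T. Brysiewicz and J. Kim. How to recover a permutation group amidst errors. arXiv:2602.23505, 2026.

[6] M. A. Fischler and R. C. Bolles. Random sample consensus. *Communications of the ACM*, 24(6):381–395, 1981.

[7] B. Hajek, Y. Wu, and J. Xu. Achieving exact cluster recovery threshold via semidefinite programming: Extensions. *IEEE Transactions on Information Theory*, 62(10):5918–5937, 2016.

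[8] V. Huroyan and G. Lerman. Recovery theory for projected power iterations in permutation synchronization. arXiv:2609.09502, 2026.

[9] A. Kolla. Spectral algorithms for unique games. *Computational Complexity*, 20(2):177–206, 2011.

[10] J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *The Annals of Statistics*, 43(1):215–237, 2015.

[11] G. Lerman and Y. Shi. Robust group synchronization via cycle-edge message passing. *Foundations of Computational Mathematics*, 22, 2022. arXiv:1912.11347.

[12] S. Li, Y. Shi, and G. Lerman. Efficient detection of long consistent cycles and its application to distributed synchronization. In *CVPR*, 2024. arXiv:2407.04260.

[13] Y. Sun and Q. Huang. Pose synchronization under multiple pair-wise relative poses. In *CVPR*, 2023.

[14] Y. Sun, Z. Liang, X. Huang, and Q. Huang. Joint map and symmetry synchronization. In *ECCV*, pages 251–264, 2018.

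[15] Y. Sun, J. Zhuo, A. Mohan, and Q. Huang. K-best transformation synchronization. In *ICCV*, pages 10252–10261, 2019, and its supplementary material.

[16] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434, 2012.
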